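# Learning every context-free language on context-free sample distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Under cryptographic assumptions, membership queries do not make context-free languages learnable on arbitrary distributions. Positive results therefore restrict the grammar, for example by asking that each nonterminal be observable through a single context. We show that a restriction on the sample distribution alone is enough. Suppose that the positive examples come from an unknown probabilistic context-free grammar, which may be ambiguous and may have arbitrary rule probabilities. Using membership queries, we find in quasi-polynomial time a circuit which accepts almost all positive examples, and almost all of whose accepted words belong to the target. The circuit also rejects almost all negative examples produced by a second, unrelated, unknown grammar. In particular, every context-free language is PAC learnable in quasi-polynomial time when its positive and negative examples are generated by probabilistic grammars. The proof uses no property of the target language.

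## 1 Introduction

Regular sets are polynomial time learnable from queries [2]. So are simple deterministic languages, if equivalence queries may use general grammars [13]. For all context-free grammars, Angluin and Kharitonov [3] proved that membership queries do not give polynomial time prediction, under cryptographic assumptions. Their hard distribution consists of digitally signed computations, which are very different from the output of a grammar.

Tajima and Kotani [18], continuing [19], studied learning on restricted sample distributions. Their result has two kinds of conditions. The grammar must be partitionable, and each nonterminal $A$ must have a *unique path*, a context $(u,v)$ with $L_G(A)=u\backslash L/v$. In addition, the distribution must exhibit each unique path with a known minimum probability. Distributional learning allows finitely many contexts for each nonterminal [6]. Its probabilistic versions assume that the examples are generated by a probabilistic grammar, but they also keep a condition on the grammar [5, 17]. Tools which infer input formats from examples and a black-box parser are evaluated by precision and recall, without a guarantee for general grammars [4].

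In this paper, we remove the conditions on the grammar and the minimum probability. Let $L\subseteq\Sigma^n$ be **any** target. Let $D^+$ and $D$ be unknown distributions generated by probabilistic context-free grammars with $s$ nonterminals, such that $D^+(L)=1$. From random examples and membership queries, we construct a circuit for a set $H$ with

$$D^+(H)\ge 1-\varepsilon,\qquad D(H\setminus L)\le\varepsilon,\qquad |H\setminus L|\le\varepsilon\,|H\cap L|.$$

The time is $(sn|\Sigma|/\varepsilon\delta)^{O(\log^3 n)}$, where $\delta$ is the failure probability (Theorem 11). The last inequality is a relative error bound in the sense of [7], so it is meaningful for exponentially sparse languages. To our knowledge, no earlier subexponential algorithm gives such a guarantee for all context-free grammars.

The learner cannot proceed by first estimating $D^+$. If $L=\Sigma^n$, queries give no information, and even finite-state distributions encode parity with noise [15]. Instead, we prove that any black-box test can be replaced by a small circuit with nearly the same acceptance probability on each context-free component of the sample distribution (Theorem 4). This resembles the Goldreich–Levin theorem [11], in which queries turn an arbitrary predictor of a parity into a short description.

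Several tools are borrowed: balanced splitting of parse trees [16], approximation by repeated correction [9, 12, 20], row sampling [10], and reweighting a distribution by a distinguisher [1]. Jackson [14] combined boosting with membership queries. The main difficulty here is the recursion. If each of its $\Theta(\log n)$ levels squared the required accuracy, the time would be exponential. Lemma 6 avoids this loss for one split of a word. Lemma 8 avoids it when different parse trees split a word at incompatible places.

## 2 Preliminaries and definitions

Fix a length $n\ge2$. For $J\subseteq[1,n]$, let $\Sigma^J$ be the set of assignments of letters to the positions in $J$. The marginal of a distribution $\mu$ on $J$ is $\mu_J$. Inequalities between measures are pointwise. We write $\mathbf E_\mu f$ for the mean, $\|f\|_\mu=(\mathbf E_\mu f^2)^{1/2}$, and $\mathbf 1_A$ for an indicator. The function $\operatorname{clip}$ maps a number to the nearest point of $[-1,1]$.

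If $f,g,t$ take values in $[-1,1]$ and $\mathbf E_\mu[t(f-g)]\ge b>0$, then expanding the square gives

$$\|f-\operatorname{clip}(g+bt)\|_\mu^2\le\|f-g\|_\mu^2-b^2. \tag{1}$$

If $f$ takes values in $[0,1]$, the same holds with clipping to $[0,1]$.

### 2.1 Context-free sources

**Definition 1** *Take a grammar in Chomsky normal form with at most $s$ nonterminals and nonnegative rule weights. Choose a parse tree with $n$ leaves, with probability proportional to the product of its rule weights. We assume that the total weight is positive. The distribution of the derived word is called a* source of size $s$.

A probabilistic context-free grammar conditioned on length $n$ is a source. Words of length at most $n$ are covered by padding with an end symbol. A hidden Markov model with $k$ states is a source of size $k+|\Sigma|+1$. A mixture of two sources of size $s$ is a source of size $2s+1$.

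### 2.2 Scopes and heavy distributions

Let $X$ be the least integer which is at least $n$, $s$, $|\Sigma|$, $1/\varepsilon$, $1/\delta$ and a sufficiently large absolute constant. Put

$$d=\lceil\log_{3/2}n\rceil,\qquad \eta=X^{-4},\qquad \theta=X^{-8},\qquad \tau=\theta^d/(2X).$$

For $|J|\ge2$, a *cut* of $J$ is a set $I=J\cap[i,j]$ with $|J|/3<|I|\le2|J|/3$. There are at most $n^2$ cuts. We write $I'=J\setminus I$, and call $I$ and $I'$ *children* of $J$. The *scopes* are $[1,n]$ and its descendants. The *level* of $J$ is $\ell(J)=\lceil\log_{3/2}|J|\rceil$. A child has a smaller level than its parent.

Let $P$ be a distribution on $\Sigma^n$ which the learner can sample.

**Definition 2** *A distribution $\mu$ on $\Sigma^J$ is* heavy *if $\tau\mu\le P_J$ and one of the following holds.*

- *$|J|=1$.*
- *$\mu$ is a convex combination of products $\mu_1\times\mu_2$, where $\mu_1$ and $\mu_2$ are heavy on $\Sigma^I$ and $\Sigma^{I'}$ for a cut $I$ of $J$. The cut may depend on the term.*

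Heavy distributions appear only in the analysis. The learner does not identify them.

**Lemma 3** *Let $D$ be a source of size $s$ with $D\le XP$. Then $D$ is a mixture in which a heavy distribution has weight at least $1-\eta$.*

**Proof:** Extend Definition 1 by letting the weight of a rule depend on the span and the split position at which it is used. Let $\mathcal C_J$ be the set of marginals on $J$ of these extended sources of size $s$. We prove the following claim by induction.

> If $\mu\in\mathcal C_J$ and $2\tau\theta^{-\ell(J)}\mu\le P_J$, then some measure $\mu'\le\mu$ has mass at least $1-(|J|-1)sn^2\theta$ and is heavy after normalization.

The case $|J|=1$ is immediate. Otherwise, define the load of a parse tree node as the number of positions of $J$ below it. The nodes with load greater than $2|J|/3$ form a path from the root. Call the more loaded child of the last such node the *separator*, breaking ties to the left. Its span defines a cut of $J$.

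Consider the event that the separator has label $A$ and span $[i,j]$. In a binary tree, $[i,j]$ is a span iff no span overlaps it without being nested with it. So the event is obtained by forbidding three kinds of rule occurrences:

- those whose span overlaps $[i,j]$ without being nested with it;
- those at $[i,j]$ whose left side is not $A$;
- those which have a child at $[i,j]$ but do not make it the separator.

The conditional distribution is therefore an extended source of size $s$. Given the node $(A,i,j)$, the event concerns only the tree outside that node. Hence the letters inside and outside $[i,j]$ are conditionally independent.

Thus $\mu$ is a sum of at most $sn^2$ terms $p\,\mu_1\times\mu_2$, with $\mu_1\in\mathcal C_I$ and $\mu_2\in\mathcal C_{I'}$. Delete the terms with $p<\theta$. Taking marginals shows that the induction hypothesis applies to both factors of every other term. Put $\mu'=\sum p\,\mu_1'\times\mu_2'$. The lost mass is at most $sn^2\theta+(|J|-2)sn^2\theta\le\eta$. The normalization of $\mu'$ is at most $2\mu$, so it is heavy.

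For $J=[1,n]$ we have $2\tau\theta^{-d}=1/X$, and the lemma follows. □

### 2.3 Queries and circuits

A query to a function $f$ returns $f(x)$ for a chosen word $x$. A membership query is a query to $\mathbf 1_L$. The values of a given oracle are rationals with $X^{O(1)}$ bits. A *circuit* is a Boolean circuit which computes a rational-valued function. **Circuits make no queries.**

To *estimate* a bounded mean within $b$, we average $O(X^3/b^2)$ fresh samples. By Hoeffding's inequality, the failure probability is at most $2^{-X}$, even simultaneously for $|\Sigma|^{2n}$ functions fixed beforehand. The other randomized steps also have failure probability at most $2^{-X}$. We argue on the event that no step fails, and bound the total failure probability in Section 3.5.

## 3 The learning algorithm

The algorithm of this section establishes the following theorem.

**Theorem 4** *Given samples from any distribution $P$ on $\Sigma^n$ and queries to any $f:\Sigma^n\to[0,1]$, a learner can construct a circuit $h:\Sigma^n\to[0,1]$ in time $X^{O(\log^3n)}$ with the following property. With probability at least $1-\delta$,*

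$$|\mathbf E_Df-\mathbf E_Dh|\le2\eta$$

*for every source $D$ of size $s$ such that $D\le XP$.*

We use these parameters:

$$\alpha_\ell=\eta\Big(\frac{\tau}{100X}\Big)^{d-\ell},\qquad \gamma=\frac{(\tau\alpha_0)^2}{200},\qquad N=\Big\lceil\frac2{\tau\alpha_0^2}\Big\rceil,\qquad \kappa=\frac{\gamma^2}{100N},$$

$$\lambda=\gamma\kappa^4,\qquad K=\Big(\frac{16n^2}{\lambda}\Big)^2,\qquad \gamma'=\frac{\lambda}{8n^2K},\qquad \xi=\frac{\lambda}{100n^2K}.$$

All of them lie between $X^{-O(d^2)}$ and $X^{O(d^2)}$. Only $\alpha_\ell$ depends on the level.

For each scope $J$, the learner keeps a distribution $Q_J$ on $\Sigma^J$, called its *model*. The central procedure is the following.

**Definition 5** *The procedure* TEST$(J,e)$ *has query access to $e:\Sigma^J\to[-1,1]$. It is* correct *if it ends in one of three ways.*

- *It returns a circuit $t:\Sigma^J\to[-1,1]$ with $\mathbf E_{Q_J}[te]\ge\gamma$.*
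- *It returns "clean", and $|\mathbf E_\mu e|\le\alpha_{\ell(J)}$ for every heavy $\mu$ on $\Sigma^J$.*
- *It changes a model and* restarts*, which aborts all pending calls.*

We construct TEST by induction on the level, in three steps.

1. Approximate a function on one side of a cut, preserving its means under all heavy distributions.
2. Use this on both sides to test products of heavy distributions.
3. Combine the cuts. If the model has missed a part of the sample distribution, update it.

### 3.1 Models

If $|J|=1$, the model $Q_J$ is uniform. Otherwise, let $k$ be the number of cuts of $J$, and put

$$M_J=\frac1k\sum_I Q_I\times Q_{I'},\qquad Z_J=\mathbf E_{M_J}\rho_J,\qquad Q_J=\frac{\rho_JM_J}{Z_J}.$$

Here $\rho_J$ is a circuit, initially the constant $1$. Whenever $\rho_J$ is updated, the circuits $\rho$ of all proper ancestors of $J$ are reset to $1$. We will maintain

$$1\le\rho_J\le K,\qquad Z_J\le\sqrt K. \tag{2}$$

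To sample $Q_J$, draw from $M_J$ recursively and accept with probability $\rho_J/K$. Except with probability $e^{-X}$, at most $XK$ trials are needed.

After each change we estimate $Z_J$ within a factor $e^{\pm\xi}$. Substituting the estimates in the formulas gives a circuit $q_J$ with

$$e^{-(|J|-1)\xi}\le q_J(x)/Q_J(x)\le e^{(|J|-1)\xi}\qquad\text{for all }x. \tag{3}$$

The model need not be statistically close to $P_J$. Its advantage is that its probabilities can be computed.

In Sections 3.2–3.4, $J$ has level $\ell\ge1$ and $\alpha=\alpha_{\ell-1}$. We assume that TEST is correct on the children of $J$. Statements about a procedure concern its runs without a restart.

### 3.2 Fitting one side of a cut

Write a word on $J$ as $(y,z)\in\Sigma^I\times\Sigma^{I'}$. The roles of $I$ and $I'$ may be exchanged in this subsection. Let $\Pi$ be a distribution on $\Sigma^{I'}$ which we can sample. Let $f,g:\Sigma^J\to[-1,1]$ and $r=f-g$.

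For a circuit $t:\Sigma^I\to[-1,1]$, put $a^*(z)=\mathbf E_{y\sim Q_I}[t(y)r(y,z)]$. An *update of $g$ by $t$ with step $b$* is made as follows. Store a sample from $Q_I$ whose empirical mean $\hat a(z)$ is within $b$ of $a^*(z)$ for all $z$. Define the *response*

$$a(z)=\begin{cases}\operatorname{sgn}\hat a(z)&\text{if }|\hat a(z)|\ge2b,\\0&\text{otherwise,}\end{cases}$$

and replace $g$ by $\operatorname{clip}(g+b\,t(y)a(z))$. Then

$$|a^*(z)|\ge3b\ \Rightarrow\ a(z)\ne0,\qquad\quad a(z)\ne0\ \Rightarrow\ a(z)a^*(z)\ge b. \tag{4}$$

Applying (1) for each $z$, we see that the update decreases $\|f-g\|^2_{Q_I\times\Pi}$ by at least $b^2\,\Pi(a\ne0)$.

The procedure FIT$(I,f,g,\Pi)$ repeats the following trial.

1. Draw $z_1,\dots,z_R$ from $\Pi$. Take $R$ to be a perfect square, large enough to estimate $\mathbf E_\Pi[r(y,z)r(y',z)]$ within $\kappa$ for all $y,y'$. Put $v_y=(r(y,z_j))_{j\le R}/(2\sqrt R)$. Its Euclidean norm is at most $1$.
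2. Draw $y_1,\dots,y_N$ from $P_I$. Let $\pi$ be the orthogonal projection onto the span of $v_{y_1},\dots,v_{y_N}$.
3. Draw a uniform $\sigma\in\{-1,1\}^R$. Call TEST$(I,\psi)$ with $\psi(y)=\operatorname{clip}(\langle\sigma,\pi v_y\rangle/X)$.
4. If a circuit $t$ is returned, form its response $a$ with step $\kappa$, and estimate $\Pi(a\ne0)$ within $\kappa$. If the estimate is at least $2\kappa$, perform the update.

FIT stops after $32X$ consecutive trials without an update.

**Lemma 6** *Each update in* FIT *decreases $\|f-g\|^2_{Q_I\times\Pi}$ by at least $\kappa^3$. When* FIT *stops, every heavy $\mu$ on $\Sigma^I$ satisfies*

$$\big\|\mathbf E_{y\sim\mu}(f-g)(y,\cdot)\big\|_\Pi\le8X\alpha .$$

**Proof:** The first statement holds because $\Pi(a\ne0)\ge\kappa$. For the second, fix a heavy $\mu$ which violates the inequality for the current $g$. We show that a trial leads to an update or a restart with probability at least $1/32$.

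Let $m=\mathbf E_\mu v_y$. By step 1, $4\|m\|^2\ge64X^2\alpha^2-\kappa$, so $\|m\|\ge3.5X\alpha$.

Put $w=\mu/P_I$ on the support of $P_I$. Then $\mathbf E_{P_I}w^2\le1/\tau$. The vector $N^{-1}\sum_iw(y_i)v_{y_i}$ lies in the range of $\pi$. Its mean is $m$, and its expected squared distance from $m$ is at most $1/(\tau N)\le\alpha^2/2$. Hence $\|\pi m\|\ge2.5X\alpha$ with probability at least $1/2$.

Fix such a $\pi$. The following bounds hold over the choice of $\sigma$.

- We have $|\langle\sigma,\pi m\rangle|\ge\|\pi m\|/2$ with probability at least $3/16$. This is the Paley–Zygmund inequality, since the fourth moment is at most $3\|\pi m\|^4$.
- We have $|\langle\sigma,\pi v_y\rangle|\le X$ for all $y$, except with probability at most $2|\Sigma|^ne^{-X^2/2}\le1/16$.
- We have $\|\pi\sigma\|^2\le16N$, except with probability at most $1/16$, because its mean is the rank of $\pi$.

With probability at least $1/16$, all three events occur. Then no clipping takes place, and $|\mathbf E_\mu\psi|\ge1.25\alpha$. So TEST cannot return "clean". If it returns $t$, then

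$$\gamma\le\mathbf E_{Q_I}[t\psi]=\frac1X\big\langle\pi\sigma,\mathbf E_{Q_I}[t(y)v_y]\big\rangle\le\frac{4\sqrt N}{X}\big\|\mathbf E_{Q_I}[t(y)v_y]\big\|.$$

By step 1 again,

$$\|a^*\|_\Pi^2\ge4\big\|\mathbf E_{Q_I}[t(y)v_y]\big\|^2-\kappa\ge\gamma^2/N-\kappa=99\kappa.$$

Since $|a^*|\le2$, this gives $\Pi(|a^*|\ge3\kappa)\ge(99\kappa-9\kappa^2)/4\ge3\kappa$. By (4), the update is performed.

Thus FIT stops at this $g$ with probability at most $(31/32)^{32X}\le e^{-X}$. □

The random signs make the bound linear in $\alpha$. The function $\psi$ detects the unknown direction $m$ without losing a factor that depends on $N$.

### 3.3 Testing a product

Let $I$ be a cut of $J$ and let $e:\Sigma^J\to[-1,1]$. Put $Q^\times=Q_I\times Q_{I'}$ and $\Pi=(P_{I'}+Q_{I'})/2$. The procedure PRODUCT$(I,e)$ starts with $g=0$ and executes the following steps.

**(step 1)** Run FIT$(I,e,g,\Pi)$.

**(step 2)** Set $g'=0$ and run FIT$(I',g,g',P_I)$, with the two sides exchanged. Let $t_1(z),t_2(z),\dots$ be the circuits used in its updates, and let $a_1(y),a_2(y),\dots$ be their responses. Define $u_j(y)=a_j(y)$ if all earlier responses vanish at $y$, and $u_j(y)=0$ otherwise. Put $u=\sum_j|u_j|$, which takes values in $\{0,1\}$.

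**(step 3)** Call TEST$(I,u)$. If the answer is "clean", return "clean".

**(step 4)** For each $j$, estimate $\mathbf E_{Q^\times}[u_jt_je]$ and $\mathbf E_{Q^\times}[u_jt_j(g-e)]$ within $\lambda/8$. Choose the largest estimate. If it is of the first kind, return $u_j(y)t_j(z)$. Otherwise update $g$ by $u_j$ with step $\lambda/24$, taking $f=e$, and go to step 1.

**Lemma 7** PRODUCT *ends after $O(\lambda^{-3})$ rounds. If it returns $t$, then $t$ is a circuit and $\mathbf E_{Q^\times}[te]\ge\lambda/4$. If it returns "clean", then for all heavy $\mu$ on $\Sigma^I$ and $\nu$ on $\Sigma^{I'}$,*

$$|\mathbf E_{\mu\times\nu}e|\le\alpha_\ell/4.$$

**Proof:** We first check that the functions $u_j$ need no queries. For a fixed $z$, the responses used in the updates of $g$ are numbers which can be computed and stored. Then $g(\cdot,z)$ is computed from the circuits used in these updates. The responses $a_j(y)$ use $g(y,z)$ only at stored sample points $z$. By induction over the rounds, all $a_j$ and $u_j$ are circuits.

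Suppose that step 3 returns "clean". We have $\nu\le2\Pi/\tau$ and $\mu\le P_I/\tau$. Lemma 6 and the Cauchy–Schwarz inequality give

$$|\mathbf E_{\mu\times\nu}(e-g)|\le8X\alpha\sqrt{2/\tau},\qquad |\mathbf E_{\mu\times\nu}(g-g')|\le8X\alpha\sqrt{1/\tau}.$$

If $u(y)=0$, the row $g'(y,\cdot)$ is zero. Therefore $|\mathbf E_{\mu\times\nu}g'|\le\mathbf E_\mu u\le\alpha$. The three bounds add up to at most $25X\alpha/\tau=\alpha_\ell/4$.

Suppose instead that TEST returns a circuit in step 3. Then $\mathbf E_{Q_I}u\ge\gamma$. Step 2 makes at most $\kappa^{-3}$ updates, so $\mathbf E_{Q_I}|u_j|\ge\gamma\kappa^3$ for some $j$. Whenever $u_j(y)\neq0$, the row $g'(y,\cdot)$ was zero before the $j$-th update. By (4),

$$u_j(y)\,\mathbf E_{z\sim Q_{I'}}[t_j(z)g(y,z)]\ge\kappa$$

for these $y$. Hence $\mathbf E_{Q^\times}[u_jt_jg]\ge\lambda$. One of the two means in step 4 for this $j$ is at least $\lambda/2$. So the chosen mean is at least $\lambda/4$.

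If the chosen mean is of the first kind, we are done. If it is of the second kind, the function $a^*$ of the update satisfies $\mathbf E_{Q_{I'}}|a^*|\ge\lambda/4$. Then $Q_{I'}(|a^*|\ge\lambda/8)\ge\lambda/16$. So $\|e-g\|^2_{Q_I\times\Pi}$ decreases by at least $(\lambda/24)^2\lambda/32$. This quantity starts at most at $1$ and never increases, which bounds the number of rounds. □

### 3.4 Combination of the cuts and update of the model

A correction for one cut may damage the approximation for another. We use the computable probabilities to express all corrections in the single measure $Q_J$.

Let $t$ be returned by PRODUCT$(I,e)$. Let $t^*$ be the function

$$t\cdot\frac{q_I\times q_{I'}}{\rho_J\sum_{C}q_C\times q_{C'}},$$

rounded toward zero to a multiple of $\xi$. The sum is over the cuts $C$ of $J$. Then $|t^*|\le1$. By (3), $Q_J$ times the unrounded function equals $t\,(Q_I\times Q_{I'})/(kZ_J)$, up to a pointwise factor $e^{\pm2n\xi}$. With (2), this gives

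$$\mathbf E_{Q_J}[t^*e]\ge\frac{\lambda/4-4n\xi}{kZ_J}-\xi\ge\gamma'. \tag{5}$$

The procedure TEST is given in Fig. 1, where the subscript $J$ is omitted.

```
INPUT:  a scope J and queries to e;
OUTPUT: a circuit, "clean", or a restart;
begin
  if |J| = 1 then
      query e on every letter;
      if E_Q|e| ≥ γ then return sgn(e) else return "clean";
  endif
  h := 0;
  repeat
      estimate E_Q[h(e−h)] within γ/4;
      if the estimate is ≤ −3γ/4 then
          h := (1−γ')h;
      else if PRODUCT(I,(e−h)/2) returns a circuit t for some cut I then
          h := clip(h + γ' t*);
      else
          leave the loop;
      endif
  until (forever)
  estimate E_Q[he] within γ/2;
  if the estimate is ≥ 3γ/2 then return h;
  p := |h| · 1[ρ ≤ K/2];
  estimate E_P[p] within τα_0/4;
  if the estimate is ≥ 3τα_0/4 then ρ := ρ(1+p) and restart;
  run PRODUCT(I, 1[ρ > K/2]) for every cut I;
  return "clean";
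end.
```

Figure 1: The procedure TEST

**Lemma 8** TEST *is correct and preserves* (2). *Between two resets, $\rho_J$ is updated at most $4\ln K/(\tau\alpha_0)$ times.*

**Proof:** If $|J|=1$ and $\mathbf E_Q|e|<\gamma$, then $|e|\le|\Sigma|\gamma\le\alpha_0$ everywhere. So this case is correct. Let $|J|\ge2$.

*The loop.* Each change of $h$ decreases $\|e-h\|_Q^2$ by at least $\gamma'^2$. This follows from (1), with the direction $-h$ in the first branch, and with $t^*$ and (5) in the second. So the loop ends. A heavy distribution is a convex combination of heavy products, so Lemma 7 then gives

$$|\mathbf E_\mu(e-h)|\le\alpha_\ell/2\qquad\text{for every heavy }\mu. \tag{6}$$

We also have $\mathbf E_Q[h(e-h)]\ge-\gamma$.

If $h$ is returned, then $\mathbf E_Q[he]\ge\gamma$, as required. Otherwise $\mathbf E_Q[he]\le2\gamma$, so $\mathbf E_Qh^2\le3\gamma$ and

$$\mathbf E_Qp\le\sqrt{3\gamma}\le\tau\alpha_0/8.$$

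*The update of $\rho$.* In this case $\mathbf E_Pp\ge\tau\alpha_0/2$. The bound $\rho\le K$ is kept, because $p\le1$ and $p$ vanishes where $\rho>K/2$. Since $\ln(1+p)\ge p/2$, the quantity $\mathbf E_P\ln\rho$ increases by at least $\tau\alpha_0/4$. It stays between $0$ and $\ln K$, which bounds the number of updates.

Meanwhile $\ln Z$ increases by $\ln(1+\mathbf E_Qp)\le\tau\alpha_0/8$. Both quantities are zero after a reset. Hence $\ln Z\le\frac12\mathbf E_P\ln\rho\le\frac12\ln K$, which proves (2).

*The answer "clean".* In this case $\mathbf E_Pp\le\tau\alpha_0$, so $\mathbf E_\mu p\le\alpha_0\le\alpha_\ell/4$ for every heavy $\mu$.

Let $\Omega=\{\rho>K/2\}$. By (2) and Markov's inequality, $M(\Omega)\le2/\sqrt K$. Thus every cut satisfies

$$(Q_I\times Q_{I'})(\Omega)\le2n^2/\sqrt K=\lambda/8.$$

By Lemma 7, none of the last calls to PRODUCT can return a circuit. If no restart occurs, they all return "clean", and $\mu(\Omega)\le\alpha_\ell/4$. Since $|h|\le p+\mathbf 1_\Omega$, (6) gives $|\mathbf E_\mu e|\le\alpha_\ell$. □

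The weak correlation $\gamma'$ is used only inside the loop. A circuit returned by TEST has correlation $\gamma$ at every level, so this parameter does not deteriorate in the recursion.

### 3.5 Correctness and complexity

Below, $W$ denotes a sufficiently large bound of the form $X^{O(d^2)}$.

**Lemma 9** *For a fixed $P$, at most $W^{O(d)}$ restarts occur in any sequence of calls to* TEST.

**Proof:** Let $U_\ell$ be the largest number of updates of $\rho$ at a scope of level at most $\ell$ together with its descendants. Then $U_0=0$. A scope has at most $2n^2$ children, and it is reset only when a descendant is updated. By Lemma 8,

$$U_\ell\le2n^2U_{\ell-1}+(2n^2U_{\ell-1}+1)W.$$

Thus $U_d\le W^{O(d)}$. □

**Lemma 10** *A call to* TEST *takes time $W^{O(d)}$, counting each query to $e$ as one step. All its circuits have size $W^{O(d)}$.*

**Proof:** By Lemmas 6–8, a call performs at most $W$ trials, updates, samplings and calls to children, apart from the work inside those calls.

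We share subcircuits. In PRODUCT, each new $u_j(y)$ is computed from stored numbers and the values of the earlier circuits at the same $y$. In TEST, each $t^*$, $h$ and $\rho$ is computed from earlier values at the same word. Hence a circuit at level $\ell$ consists of at most $W^{O(1)}$ circuits from lower levels and $W^{O(1)}$ arithmetic operations. The rounding of $t^*$ keeps the values of $h$ and $\rho$ within $W^{O(1)}$ bits. All other bit lengths grow by at most a factor $W^{O(1)}$ per level. So the circuit sizes are $W^{O(d)}$. The same bound follows for the time to sample a model.

To evaluate $g$ at a new word, we compute its responses in order from the stored samples. This takes $W^{O(1)}$ queries to $e$ and circuit evaluations. The same holds for $g'$, $\psi$ and $u$. So a query made by a child costs $W^{O(1)}$ queries at its parent, together with circuit evaluations. The recursion has depth $d$, and the lemma follows. □

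**Proof of Theorem 4:** Start with $h=0$ and call TEST$([1,n],f-h)$ repeatedly. If a circuit $t$ is returned, replace $h$ by $h+\gamma t$ clipped to $[0,1]$. After a restart, set $h=0$ again. Stop at the answer "clean".

By (1), at most $\gamma^{-2}$ circuits are returned between two restarts. By Lemmas 9 and 10, the total time is $W^{O(d)}=X^{O(\log^3n)}$. At the end, $|\mathbf E_\mu(f-h)|\le\alpha_d=\eta$ for every heavy $\mu$. Lemma 3 gives the bound $2\eta$ for every source $D\le XP$ of size $s$.

There are $X^{O(\log^3X)}$ randomized steps, and each fails with probability at most $2^{-X}$. The total failure probability is below $1/X\le\delta$ because $X$ exceeds a large constant. □

## 4 Hypothesis construction from random examples

We now obtain the main theorem.

**Theorem 11** *Let $L\subseteq\Sigma^n$ be any language. Let $D^+$ and $D$ be unknown sources of size $s$, with $D^+(L)=1$. Given $s,\varepsilon,\delta$, samples from the two sources and membership queries to $L$, a learner can output in time*

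$$(sn|\Sigma|/\varepsilon\delta)^{O(\log^3n)}$$

*a circuit for a set $H\subseteq\Sigma^n$ such that, with probability at least $1-\delta$,*

1. *$D^+(H)\ge1-\varepsilon$;*
2. *$D(H\setminus L)\le\varepsilon$;*
3. *$|H\setminus L|\le\varepsilon|H\cap L|$.*

If only positive examples are available, take $D=D^+$.

**Proof:** Put $P=(D^++D)/2$. We construct $H$ as an intersection $H_1\cap H_2$.

*Construction of $H_1$.* Start with $r=0$, and estimate $\Delta=\mathbf E_D[(1-r)(1-\mathbf 1_L)]$ within $1/(16X)$. While the estimate is at least $3/(16X)$, apply Theorem 4 to

$$f=r+(1-r)(1-\mathbf 1_L),$$

replace $r$ by the resulting circuit, and estimate again. The old $r$ serves only to answer queries, so the circuit sizes do not accumulate.

Each iteration increases $\mathbf E_Dr$ by at least $1/(8X)-2\eta\ge1/(10X)$. So there are at most $10X$ iterations. Each increases $\mathbf E_{D^+}r$ by at most $2\eta$, because $D^+(L)=1$. At the end $\Delta\le1/(4X)$. Hence $H_1=\{r\le1/2\}$ satisfies

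$$D^+(H_1)\ge1-40X\eta,\qquad D(H_1\setminus L)\le1/(2X). \tag{7}$$

*Construction of $H_2$.* Put $L'=L\cap H_1$, $f=1-\mathbf 1_{L'}$ and $\beta=1/(20X)$. Let $Q$ and $q$ be the model of $[1,n]$ and its circuit. By (2) and induction, $Q(x)\ge(K|\Sigma|)^{-n}$ for all $x$. So $Y=\lceil n\log_2(K|\Sigma|)\rceil+3$ of the sets

$$B_j=\{x: 2^{-j}\le q(x)<2^{1-j}\}$$

cover $\Sigma^n$. By (3), $Q$ varies by a factor of at most $3$ on each $B_j$. Put $\omega=\gamma/(4Y)$.

Run the loop in the proof of Theorem 4 for this $f$, with the following addition. For the current $h$, let $S_j=B_j\cap\{h\le\beta\}$. Estimate each $\mathbf E_Q[\mathbf 1_{S_j}(f-h)]$ within $\beta\omega/4$. If an estimate is at least $3\beta\omega/4$, update $h$ in the direction $\mathbf 1_{S_j}$ with step $\beta\omega/2$. Stop when there is no such estimate and TEST answers "clean" for the same $h$.

By (1), there are at most $W^{O(1)}$ updates between restarts. At the end,

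$$\mathbf E_{D^+}h\le40X\eta+2\eta,\qquad Q(S_j\setminus L')\le\beta Q(S_j)+\beta\omega. \tag{8}$$

Estimate each $Q(S_j)$ within $\omega/2$, and keep $S_j$ if the estimate is at least $3\omega/2$. Let $H_2$ be the union of the kept sets, and let $\Omega$ be the union of the others. Then $Q(\Omega)\le2\omega Y<\gamma$.

Call TEST$([1,n],\mathbf 1_\Omega)$. It cannot return a circuit. Whenever a restart occurs, begin the construction of $H_2$ again; Lemma 9 bounds the number of repetitions. Otherwise the answer is "clean", and $D^+(\Omega)\le2\eta$ by Lemma 3.

*The three properties.* By (7), (8) and Markov's inequality,

$$1-D^+(H)\le40X\eta+42X\eta/\beta+2\eta\le1/X.$$

This proves property 1. Property 2 follows from (7).

A kept set has $Q(S_j)\ge\omega$, so (8) gives $Q(S_j\setminus L')\le2\beta Q(S_j)$. Therefore $|S_j\setminus L'|\le6\beta|S_j|$. Summing over the kept sets gives $|H_2\setminus L'|\le6\beta|H_2|$. Finally, $H\setminus L\subseteq H_2\setminus L'$ and $H\cap L=H_2\cap L'$. Hence

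$$|H\setminus L|\le\frac{6\beta}{1-6\beta}\,|H\cap L|\le\varepsilon|H\cap L|.$$

The time and the failure probability are bounded as in the proof of Theorem 4. □

In the usual PAC model, there is one distribution and the target labels its examples.

**Corollary 12** *Suppose that the sample distribution $D$ and its conditional distribution on $L$ are sources of size $s$. Then $L$ is PAC learnable by circuits, with membership queries, in time $(sn|\Sigma|/\varepsilon\delta)^{O(\log^3n)}$. In particular, quasi-polynomial time suffices for*

- *every context-free language, when its positive and negative examples are generated by two unknown probabilistic context-free grammars; and*
- *every unambiguous context-free language, and hence every deterministic one, under every unknown hidden Markov model.*

**Proof:** Estimate $D(L)$ within $\varepsilon/4$. If the estimate is below $3\varepsilon/4$, output the empty set. Otherwise $D(L)\ge\varepsilon/2$, and we sample $D^+=D(\cdot\mid L)$ by rejection. Theorem 11 with $\varepsilon/2$ and $\delta/2$ gives a hypothesis with error at most $\varepsilon$.

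In the first case, $D$ is a mixture of two sources. In the second, intersect an unambiguous grammar in Chomsky normal form with the hidden Markov model. The nonterminals are triples (state, nonterminal, state), and the terminal rules carry the transition weights. Each word of $L$ has one parse in the original grammar, so its total weight is its probability under $D$. Thus $D^+$ is a source of polynomial size. □

## 5 Conclusions

We have shown that membership queries and examples generated by probabilistic context-free grammars suffice for approximate learning in quasi-polynomial time. The learner needs

- no unique paths or other condition on the grammar,
- no characteristic set of examples, and
- no lower bound on the probability of a rule.

The hypothesis is a circuit for a given length bound. It is not a grammar, and it does not identify the target exactly, so our result does not replace exact polynomial time algorithms for restricted classes. We leave open whether the time can be made polynomial, and whether the hypothesis can be a context-free grammar.
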